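# The Cost of Sparse Multipliers in Generalized Lagrangian Duals and Sums of Squares Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.**
Kim, Kojima and Waki proposed SOS (sums of squares) relaxations of a POP (polynomial optimization problem) in which each multiplier is as sparse as its constraint. We ask what degree such multipliers need to reproduce the bound of Lasserre's relaxation of a given order $k$. Let the objective have degree $d$, and let the $m$ constraints be $h_j\le1$, where each $h_j$ is an SOS form or the squared norm of an affine map, and $h_j(0)\le 1-\gamma$. For fixed $\gamma>0$, we prove that an explicit polynomial in $h_j$ of degree $O(d\epsilon^{-1/2}\log(2mk)+k\log(2d/\epsilon))$ suffices. The loss is at most $\epsilon$ times the range of the objective certified at order $k$. On the box $[-1,1]^n$, for $d\ge3$ and large $n$, degree $\Omega(d\epsilon^{-1/2}\log n)$ is necessary in the worst case. This holds even for the exact generalized Lagrangian dual, and even if each multiplier may involve half of the variables. The two bounds match for every order $k$ between $d/2$ and $\log n$.

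**Key words.**
Polynomial Optimization Problem, Sparsity, Lagrangian Dual, Sums of Squares Optimization, Lasserre's Relaxation, Chebyshev Polynomial

## 1 Introduction

Lasserre's relaxation [8] bounds the optimal value of a POP by assigning to each constraint an SOS multiplier in all the variables. Kim, Kojima and Waki [6] restricted each multiplier to monomials generated by its own constraint, and kept only the free SOS term dense. They cautioned in their final section that this may have to be paid for with multipliers of higher degree. Their experiments contain an instance where the dense relaxation is exact one order earlier.

The purpose of this paper is to find this cost. We compare the sparse relaxation with a *given order* $k$ of Lasserre's relaxation, whether or not that order is close to exact. For boxes, intersections of ellipsoidal cylinders and some nonconvex star-shaped sets, with the origin strictly feasible, the cost is additive. At fixed relative accuracy, objective degree and feasibility margin, multipliers of degree $O(k+\log m)$ in the constraint polynomials suffice. The number of variables does not enter, and the multipliers are explicit. On the box, we determine the worst-case degree up to a constant factor for objectives of degree $d\ge 3$ and orders $d/2\le k\le\log n$.

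Earlier work measures certificates against the optimal value itself. Lasserre and Netzer [9] showed that a polynomial nonnegative on the box becomes SOS after a small separable perturbation of high degree. An effective version of a related perturbation theorem is given in [7]. Multipliers that are univariate in the constraint appear in the penalty function of [6], and later in [1, 13]. Degree bounds for dense multipliers were improved in [5], and their optimal dependence on the accuracy was obtained in [16] and announced in [3]. The constants in these bounds depend on the dimension or on the constraint system. Already for the box, a degree that reaches the optimal value within a small relative error must grow linearly in $n$ [4]. Such results therefore cannot give a logarithmic comparison between the two hierarchies, and we know of no earlier one.

Three ideas that we use have precedents. Chebyshev polynomials govern $\epsilon^{-1/2}$ degree bounds in Stengle's work [14]. Baldi and Slot [2] pass between a box and a slightly larger one through the inequality $n-\sum_i x_i^{2q}\ge0$, with a dense multiplier. A factor $\log m$ occurs in the approximation ratio of the standard Lagrangian dual over concentric ellipsoids [10]. The main new step here is a bound on the dense multipliers of a certificate by a sum of univariate polynomials in the constraints. It is obtained by dilating the certificate by a factor that depends on $x$.

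Section 2 describes the POPs and the two relaxations. Section 3 contains the main theorem, and Section 4 the lower bound. The lemma behind the main theorem is proved in Section 5. Section 6 discusses what remains open.

We write $\Sigma$ for the cone of SOS polynomials in $x\in\mathbb R^n$, and $G\preceq H$ if $H-G\in\Sigma$. This order is preserved under multiplication by elements of $\Sigma$ and under integration of families of bounded degree. The symbols $T_D$, $U_D$ and $P_D$ denote the Chebyshev polynomials of the two kinds and the Legendre polynomials. We use the following classical facts [11, 12, 15].

- **(F1)** A univariate polynomial of degree at most $D$ that is nonnegative on $[0,\infty)$ equals $\alpha_0+t\alpha_1$, where $\alpha_0,\alpha_1$ are SOS and both summands have degree at most $D$. For even $D$, the same holds on $[-1,1]$ with $1-t^2$ in place of the factor $t$.
- **(F2)** For $|t|\ge1$ there are weights $w_i$ with $\sum_{i=0}^D|w_i|=|T_D(t)|$ such that $p(t)=\sum_i w_i\,p(\cos(i\pi/D))$ whenever $\deg p\le D$.
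- **(F3)** $|T_D'|\le D^2$ on $[-1,1]$, and $T_D'\ge D^2$ on $[1,\infty)$.
- **(F4)** $|P_D(t)|\le(t_0+\sqrt{t_0^2-1})^D$ if $t_0\ge1$ and $|t|\le t_0$.

## 2 Polynomial optimization problems and sparse multipliers

We study the POP

$$\text{minimize } f_0(x)\quad\text{subject to } f_j(x)\equiv1-h_j(x)\ge0\quad(j=1,\dots,m).\tag{1}$$

Bounds on the variables, if any, are counted among the constraints.

**Assumption 2.1.** There is $\gamma\in(0,1]$ such that, for every $j\ge 1$, we have $h_j\in\Sigma$, $f_j(0)\ge\gamma$, and

$$f_j(sx)=s f_j(x)+(1-s)f_j(0)+s(1-s)\chi_j(s,x)\tag{2}$$

for some polynomial $\chi_j$ that is SOS in $(s,x)$.

**Example 2.2.** If $h_j=\|Ax+b\|^2$ with $\|b\|^2\le1-\gamma$, then (2) holds with $\chi_j=\|Ax\|^2$. This covers ellipsoidal cylinders and slabs, and hence polytopes given by two-sided inequalities. Examples 2.1 and 2.2 of [6], and the quadratic constraints in Section 6 there, have this form with $\gamma=1$ after scaling.

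**Example 2.3.** If $h_j$ is an SOS form of degree $2r\ge2$, then (2) holds with $\gamma=1$ and $\chi_j=(1+s+\dots+s^{2r-2})h_j$. The feasible region need not be convex.

Let $k\ge1$ satisfy $\deg f_j\le2k$ for $j=0,\dots,m$, and put

$$Q_k=\Big\{\sigma_0+\sum_{j=1}^m\sigma_jf_j:\ \sigma_j\in\Sigma,\ \deg\sigma_0\le 2k,\ \deg(\sigma_jf_j)\le2k\Big\}.$$

Lasserre's lower and upper bounds of order $k$ are

$$\lambda^k=\sup\{\lambda:f_0-\lambda\in Q_k\},\qquad \overline\lambda^k=\inf\{\lambda:\lambda-f_0\in Q_k\}.$$

We assume that both are finite, and measure errors relative to the certified range $W^k=\overline\lambda^k-\lambda^k$. The sparse bound is

$$\zeta^q=\sup\Big\{\zeta:\ f_0-\zeta-\sum_{j=1}^m\psi_j(h_j)f_j\in\Sigma,\ \ \psi_j\text{ univariate SOS},\ \deg\psi_j\le2q\Big\}.$$

The multipliers $\psi_j(h_j)$ are admissible for the supports $\mathcal A_j^q$ of [6, Example 3.3]. A lower bound on $\zeta^q$ is therefore also a lower bound on the corresponding SOS relaxation and generalized Lagrangian dual of [6].

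## 3 Matching Lasserre's relaxation

### 3.1 Main theorem

Define the square

$$\psi^q(y)=\big(y\,U_{q-1}(2y-1)\big)^2,$$

which has degree $2q$.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Suppose that Assumption 2.1 holds, $\deg f_0\le d$, $d\ge1$, $0<\epsilon\le1$, and*

$$q\ \ge\ \frac{C}{\sqrt\gamma}\left(\frac{d}{\sqrt\epsilon}\log\frac{2mk}{\gamma}+k\log\frac{2d}{\gamma\epsilon}\right).\tag{3}$$

*If $\lambda<\overline\lambda$ and both $f_0-\lambda$ and $\overline\lambda-f_0$ belong to $Q_k$, then*

$$f_0-\lambda+\epsilon(\overline\lambda-\lambda)\Big(1-\frac1m\sum_{j=1}^m\psi^q(h_j)f_j\Big)\in\Sigma.\tag{4}$$

*Consequently $\zeta^q\ge\lambda^k-\epsilon W^k$.*

Up to one scalar, the multipliers in (4) do not depend on the objective or on its dense certificate. For quadratic constraints with fixed $d,\epsilon,\gamma$, and for $k\ge\log m$, we obtain

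$$\lambda^k-\epsilon W^k\le\zeta^q\le\lambda^{2q+1}\quad\text{for some }q=O(k).$$

Thus, from order $\log m$ on, sparsity costs a constant factor in the order and a relative error $\epsilon$.

Put

$$\Omega=\frac1m\sum_{j=1}^m\big(1+T_q(2h_j-1)^2\big)\in\Sigma .$$

The theorem rests on the next lemma, which is proved in Section 5.

**Lemma 3.2.** *There is an absolute constant $C_0$ with the following property. Suppose that Assumption 2.1 holds, $k\ge2$, $0<\rho\le1/4$, and*

$$q\ge \frac{C_0}{\sqrt\gamma}\left(\frac1\rho\log\frac{2mk}\gamma+k\log\frac1{\gamma\rho}\right).$$

*If $G$ and $1-G$ belong to $Q_k$, then $G((1-\rho^2)x)+\rho^2\Omega\in\Sigma$.*

*Proof of Theorem 3.1:* Since $Q_1\subset Q_2$, we may assume $k\ge2$. Take $\rho=\sqrt\epsilon/(4d)$. For a suitable $C$, (3) implies the condition on $q$ in Lemma 3.2.

Let $g=(2f_0-\lambda-\overline\lambda)/(\overline\lambda-\lambda)$, so that $1\pm g\in Q_k$. By (2), for $s\in[0,1]$ the polynomial $f_j(sx)-sf_j(x)$ is SOS of degree at most $\deg f_j$. Hence $1\pm g(sx)\in Q_k$ for these $s$.

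Put $t=1/(1-\rho^2)$. We use the inequality $\log\frac{1+r}{1-r}\le\frac52r$ for $0\le r\le\frac12$ to get

$$\kappa\equiv T_d(2t-1)=\cosh\Big(d\log\frac{1+\rho}{1-\rho}\Big)\le\cosh\frac{5\sqrt\epsilon}8\le1+\frac\epsilon2 .$$

By (F2), transferred to $[0,1]$, we have $g(tx)=\sum_iw_ig(s_ix)$ with $s_i\in[0,1]$ and $\sum_i|w_i|=\kappa$. Therefore $\kappa\pm g(tx)\in Q_k$.

Lemma 3.2, applied to $G=(\kappa+g(tx))/(2\kappa)$, gives $\kappa+g+2\kappa\rho^2\Omega\in\Sigma$. As $\kappa\le1+\epsilon$ and $2\kappa\rho^2\le\epsilon/2$, it follows that

$$1+g+\epsilon+\frac\epsilon2\,\Omega\in\Sigma .$$

The identity $1-T_q(2y-1)^2=4y(1-y)U_{q-1}(2y-1)^2$ can be written as

$$1+T_q(2y-1)^2=2-4\psi^q(y)(1-y)-4y(1-y)^2U_{q-1}(2y-1)^2 .$$

Since $h_j\in\Sigma$, this shows that $\Omega\preceq2-\frac4m\sum_j\psi^q(h_j)f_j$. Substituting and multiplying by $(\overline\lambda-\lambda)/2$ yields (4). The last assertion follows as $\lambda\uparrow\lambda^k$ and $\overline\lambda\downarrow\overline\lambda^k$. ∎

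### 3.2 The role of the assumption

Without (2), no condition on $q$ in terms of $n,m,k,d,\gamma,\epsilon$ can suffice.

**Example 3.3.** For $R\ge1$, let

$$f_0=Ru^2(1-v^2),\qquad f_1=1-v^2,\qquad f_2=1-u^2,\qquad f_3=1-f_0^2 .$$

Each $h_j$ is SOS and vanishes at the origin. Both $f_0$ and $1-f_0=\frac12(1-f_0)^2+\frac12f_3$ lie in $Q_4$. Hence $\lambda^4=0$ and $W^4\le1$.

Choose a random point as follows. With probability $1/2$, let $u=0$ and let $v$ be uniform on $[-1,1]$. Otherwise let $(u,v)=(1,\sqrt{1+1/R})$. Then $f_2,f_3\ge0$ always, and $\mathbb Ef_0=-1/2$. For a nonnegative polynomial $\varphi(v)$,

$$\mathbb E[\varphi f_1]=\frac14\int_{-1}^1\varphi(v)(1-v^2)\,dv-\frac{\varphi(\sqrt{1+1/R})}{2R}.$$

Fix $q$. By equivalence of norms, once $R$ is large this is nonnegative for all such $\varphi$ of degree at most $4q$. Taking expectations in the definition of $\zeta^q$ gives $\zeta^q\le-1/2$.

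## 4 Lower bounds for generalized Lagrangian duals

In this section the constraints are $f_j=1-x_j^2$ for $j=1,\dots,n$. The next theorem allows much denser multipliers than $\zeta^q$ does, and does not require the Lagrangian to be SOS. It applies to both Lagrangian duals of [6], the one over $\mathbb R^n$ and the one over a ball containing the box.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. For all $n\ge2^{13}$ and $d\ge3$, there is a polynomial $f_0$ of degree $d$ such that $f_0(0)=0$, both $f_0$ and $1-f_0$ belong to $Q_{\lceil d/2\rceil}$, and*

$$\min_{\|x\|^2\le n}\Big(f_0(x)-\sum_{j=1}^n\varphi_j(x)(1-x_j^2)\Big)\le-c\Big(\frac{d\log n}{q}\Big)^2 .$$

*Here $q\ge1$ is arbitrary, and each $\varphi_j$ is any nonnegative polynomial that has degree at most $4q$ in $x_j$ and involves at most $n/2$ other variables.*

*Proof:* **The objective.** Let $p$ be the power of two with $n/16<p\le n/8$, so that $p\ge2^{10}$. Let $n'$ be the largest multiple of $p$ not exceeding $n-p$, so that $n'>3n/4$. Denote the first $p$ variables by $v$ and the next $n'$ by $u$.

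Repeating the columns of a Hadamard matrix gives orthogonal vectors $e_1,\dots,e_p\in\{\pm1\}^{n'}$. Put

$$y_l(u)=e_l^Tu/n',\qquad g=\tfrac12(1-T_{d-2}),\qquad f_0=\sum_{l=1}^pg(v_l)\,y_l(u)^2 .$$

Bessel's inequality gives $\sum_ly_l^2\preceq\|u\|^2/n'$. Moreover,

$$1-f_0=\frac1{n'}\sum_i(1-u_i^2)+\Big(\frac{\|u\|^2}{n'}-\sum_ly_l^2\Big)+\sum_l(1-g(v_l))y_l^2 .$$

Since $0\le g\le1$ on $[-1,1]$, (F1) shows that $f_0$ and $1-f_0$ lie in $Q_{\lceil d/2\rceil}$.

**A measure on the interval.** Put

$$D=4q+2,\qquad t=\cosh\frac{\log p}{4D},\qquad \eta=\frac{(d-2)^2}{D^2},\qquad E(y)=\frac{1-T_D(y)}{D^2(1-y)}.$$

Then $t\le T_{2D}(t)\le\sqrt p$. By (F3), the polynomial $E$ satisfies $E(t)\ge1$. On $[-1,1]$ it satisfies $0\le E\le1$ and $(1-y)E(y)\le2/D^2$.

Let $t_i$ and $w_i$ be the nodes and weights of (F2) for degree $2D$ and the point $t$. Define a probability measure $\mu$ on $[-1,1]$ by placing mass $|w_i|E(t_i)/p$ at each $t_i$, and the remaining mass at $1$. Applying (F2) to $PE$ gives

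$$|P(t)|\le p\int P\,d\mu\qquad\text{if }\deg P\le D\text{ and }P\ge0\text{ on }[-1,1].\tag{5}$$

By (F3), $g(y)\le\frac12(d-2)^2(1-y)$ on $[-1,1]$. Together with $\cosh\xi\ge1+\xi^2/2$, this gives

$$\int g\,d\mu\le\frac{\eta}{\sqrt p},\qquad g(t)\le-\frac{\eta\log^2p}{64}.\tag{6}$$

**A random point.** Fix the multipliers. Obtain $u^l$ from $e_l$ by setting exactly $\lfloor n/2\rfloor$ entries to zero, including every entry involved in the multiplier of $1-v_l^2$. Then $y_l(u^l)\ge1/3$ and $\sum_{i}y_i(u^l)^2\le1$.

Choose $x$ at random according to the following cases, with all unused variables equal to zero.

- Case $0$ has probability $1/2$. Here $u=0$, and the $v_i$ are independent with law $\mu$.
- Case $l\in\{1,\dots,p\}$ has probability $1/(2p)$. Here $u=u^l$ and $v_l=t$, and the other $v_i$ are independent with law $\mu$.

In every case $\|x\|^2\le n-\lfloor n/2\rfloor+p\le n$.

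We claim that $\mathbb E[\varphi_j(1-x_j^2)]\ge0$ for every $j$. This is clear unless $x_j$ is some $v_l$. In that situation, let $P(v_l)$ be the average of $\varphi_j(1-v_l^2)$ over the other $v_i$, at $u=0$. Case $0$ contributes $\frac12\int P\,d\mu$ to the expectation. Case $l$ contributes $P(t)/(2p)$, because $\varphi_j$ does not distinguish $u^l$ from $0$. The other cases contribute nonnegative amounts. The claim now follows from (5).

The minimum in the theorem is therefore at most $\mathbb Ef_0$. By (6) and $p\ge2^{10}$,

$$\mathbb Ef_0\le\frac\eta2\Big(\frac1{\sqrt p}-\frac{\log^2p}{576}\Big)\le-\frac{\eta\log^2p}{2304}.$$

It remains to note that $d-2\ge d/3$, $D\le6q$ and $\log p\ge\frac12\log n$. ∎

**Remark 4.2.** The obstruction also occurs for a POP with few terms. Take

$$f_0=\sum_{l=1}^pg(v_l)u_l^2$$

with the constraints $1-v_l^2\ge0$ and $1-\|u\|^2\ge0$. This POP has $O(dp)$ terms and satisfies Assumption 2.1 with $\gamma=1$. Repeat the proof with $u^l$ the $l$th unit vector. The infimum of the Lagrangian over $\mathbb R^{2p}$ is then at most $-c(d\log p/q)^2$, provided only that the multiplier of $1-v_l^2$ has degree at most $4q$ in $v_l$ and omits the single variable $u_l$.

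Let $q^*$ be the least $q\ge1$ such that $\zeta^q\ge\lambda^k-\epsilon W^k$ for every objective of degree at most $d$ on $[-1,1]^n$.

**Corollary 4.3.** *Let $n\ge2^{13}$, $d\ge3$, $k\ge d/2$ and $0<\epsilon\le1$. With absolute constants $c_1,C_1>0$,*

$$c_1\,\frac{d\log n}{\sqrt\epsilon}\ \le\ q^*\ \le\ C_1\Big(\frac{d\log(nk)}{\sqrt\epsilon}+k\log\frac{2d}\epsilon\Big).$$

*In particular, $q^*=\Theta(d\epsilon^{-1/2}\log n)$ uniformly for $d/2\le k\le\log n$.*

*Proof:* The upper bound is Theorem 3.1. The objective of Theorem 4.1 has $\lambda^k=0$, $W^k\le1$ and $\zeta^q\le-c(d\log n/q)^2$, which gives the lower bound. For the last assertion, use $\log(2d/\epsilon)\le2d/\sqrt\epsilon$. ∎

For cubic objectives, matching order $2$ thus requires the same degree as matching order $\lfloor\log n\rfloor$, up to a constant factor.

## 5 Proof of Lemma 3.2

Write $G=\sigma_0+\sum_i\sigma_if_i$ as an element of $Q_k$, and add to it a representation of $1-G$. This gives

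$$1=\tau_0+\sum_{i=1}^m\tau_if_i,\qquad0\preceq\sigma_i\preceq\tau_i,\qquad\deg\tau_i\le2k.\tag{7}$$

Put $\tau=\sum_{i\ge1}\tau_i$ and $S(s)=\tau(sx)$. Evaluating (7) at $sx$ shows that, for $\delta>0$ and any polynomial $H$,

$$f_i(sx)\succeq\delta(1-H)\ \text{ for all }i\quad\Longrightarrow\quad S(s)\preceq\delta^{-1}+H\,S(s).\tag{8}$$

We apply (8) repeatedly, with smaller and smaller $s$. The recursion is closed by Lemma 5.2, in which $s$ depends on $x$.

We use the notation

$$\beta=\sqrt{\gamma/2},\qquad M=\Big\lceil\frac1{\beta\rho}\Big\rceil,\qquad z_j=1+h_j,$$

$$\Lambda_D=\sum_{j=1}^m z_j^D,\qquad\Theta_a=\sum_{j=1}^m T_M(2h_j-1)^{2a}.$$

### 5.1 Inequalities between sums of squares

**Lemma 5.1.**

*(a) If $\deg p\le D$, $p\ge0$ on $[0,\infty)$, and $H_1,H_2\in\Sigma$ with $H_2\ne0$, then $H_2^Dp(H_1/H_2)\in\Sigma$.*

*(b) $\Lambda_a\Lambda_b\preceq m\Lambda_{a+b}$ and $\Theta_a\Theta_b\preceq m\Theta_{a+b}$.*

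*(c) $\Theta_a\preceq4^{2aM}\Lambda_{2aM}$. Moreover, $\Theta_a\preceq m\Omega$ if $2aM\le q$, and $\Lambda_D\preceq m2^D\Omega$ if $D\le q$.*

*(d) For $0<r<1$ and $0\le t\le1$,*

$$S(t)\preceq\frac{A(r)}{1-r^2}\int_0^{1-r^2}S(s)\,ds,\qquad\text{where }A(r)=(k+1)^2\Big(\frac{1+r}{1-r}\Big)^{2k}.$$

*(e) For polynomials $H_0,\dots,H_k$ and $0\le u\le1$,*

$$\Big(\sum_bu^bH_b\Big)^2\preceq(k+1)\sum_bH_b^2,\qquad\int_0^1\Big(\sum_bu^bH_b\Big)^2du\succeq144^{-k}\sum_bH_b^2 .$$

*Proof:* (a) Homogenize the representation in (F1), and recall that $\Sigma$ is closed under products.

(b) For $H_1,\dots,H_m\in\Sigma$,

$$m\sum_jH_j^{a+b}-\Big(\sum_iH_i^a\Big)\Big(\sum_jH_j^b\Big)=\sum_{i<j}(H_i^a-H_j^a)(H_i^b-H_j^b).$$

Each term on the right is SOS by (a).

(c) The first claim follows from (a) and $|T_M(2y-1)|\le(4+4y)^M$ for $y\ge0$. Next suppose that $\deg p\le q$ and $|p|\le B$ on $[0,1]$. Then (F2) gives $p(y)\le B(1+T_q(2y-1)^2)$ for all real $y$. Hence $\sum_jp(h_j)\preceq mB\Omega$, which proves the other two claims.

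(d) It suffices to treat a square $H(x)^2$ with $\deg H\le k$. Expand $H(sx)=\sum_{b=0}^kH_b(x)\pi_b(s)$, where

$$\pi_b(s)=\sqrt{2b+1}\,P_b\Big(\frac{2s}{1-r^2}-1\Big).$$

The average of $H(sx)^2$ over $[0,1-r^2]$ is $\sum_bH_b^2$. Lagrange's identity gives $H(tx)^2\preceq(\sum_b\pi_b(t)^2)\sum_bH_b^2$. Finally, (F4) with $t_0=(1+r^2)/(1-r^2)$ gives $\sum_b\pi_b(t)^2\le A(r)$.

(e) Both claims are inequalities between quadratic forms in $(H_0,\dots,H_k)$, so it suffices to check them for real numbers. The first is the Cauchy–Schwarz inequality.

For the second, consider the orthonormal polynomials $\sqrt{2b+1}\,P_b(2u-1)$ on $[0,1]$. Their coefficients alternate in sign, so the absolute values of the coefficients sum to $\sqrt{2b+1}\,P_b(3)\le\sqrt{2b+1}\,6^b$. Hence the coefficient vector of any polynomial of degree at most $k$ has Euclidean norm at most $(k+1)6^k\le12^k$ times its $L^2[0,1]$ norm. ∎

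### 5.2 Closing the recursion

Rewrite (2) as

$$f_i(sx)=\gamma-sz_i+(f_i(0)-\gamma)+s(2-f_i(0))+s(1-s)\chi_i(s,x).\tag{9}$$

Here $\gamma\le f_i(0)\le1$. We also use the elementary inequality

$$\gamma-\frac\gamma8\,y\ \ge\ \frac\gamma2\big(1-(y/4)^D\big)\qquad(y\ge0,\ D\ge1).\tag{10}$$

Put

$$K=\frac{4(k+1)}\gamma\Big(\frac{96}\gamma\Big)^{2k}.$$

**Lemma 5.2.** *If $4^D\ge mK$, then $\Lambda_DS(t)\preceq K\Lambda_{D+4k}$ for $0\le t\le1$.*

*Proof:* Put $s_*=\gamma/8$. Fix $j$ and $u\in[0,1]$, and substitute the rational function $s=us_*/z_j$.

Each $z_j^{2k}\tau_i(sx)$, $0\le i\le m$, is an SOS polynomial. The polynomial $\chi_i$ has degree at most $2k-2$ in $s$, and $z_j-us_*\in\Sigma$. Hence

$$z_j^{2k}s(1-s)\chi_i(s,x)=us_*(z_j-us_*)\,z_j^{2k-2}\chi_i(s,x)\in\Sigma .$$

By (9), (10) and Lemma 5.1(a),

$$z_j^{D+2k}f_i(sx)\succeq z_j^{D+2k-1}(\gamma z_j-s_*z_i)\succeq\frac\gamma2z_j^{2k}\big(z_j^D-4^{-D}\Lambda_D\big).$$

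Evaluate (7) at $sx$ and multiply by $z_j^{D+4k}$. We obtain

$$z_j^{D+4k}\succeq\frac\gamma2\,\big[z_j^{2k}\tau(sx)\big]\,z_j^{2k}\big(z_j^D-4^{-D}\Lambda_D\big).\tag{11}$$

Write $\tau=\sum_\nu p_\nu^2$. Let $p_{\nu b}$ be the homogeneous part of $p_\nu$ of degree $b$, and put $\tau^{[b]}=\sum_\nu p_{\nu b}^2$ for $0\le b\le k$. The bracket in (11) equals

$$\sum_\nu\Big(\sum_bu^b\,s_*^b\,z_j^{k-b}p_{\nu b}\Big)^2 .$$

Integrate (11) over $u\in[0,1]$. Apply the lower bound of Lemma 5.1(e) to the positive term, and the upper bound to the negative term. Summing over $j$ then gives

$$\Lambda_{D+4k}\succeq\frac\gamma2\sum_{b=0}^ks_*^{2b}\tau^{[b]}\Big(144^{-k}\Lambda_{D+4k-2b}-(k+1)4^{-D}\Lambda_D\Lambda_{4k-2b}\Big).$$

We have $\Lambda_D\Lambda_{4k-2b}\preceq m\Lambda_{D+4k-2b}$ and $4^D\ge2m(k+1)144^k$. The expression in parentheses therefore dominates $\frac12144^{-k}\Lambda_{D+4k-2b}$. Since $z_j\succeq1$, it also dominates $\frac12144^{-k}\Lambda_D$. Thus

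$$\Lambda_{D+4k}\succeq\frac\gamma4\,144^{-k}s_*^{2k}\,\Lambda_D\sum_b\tau^{[b]} .$$

Finally, $S(t)\preceq(k+1)\sum_b\tau^{[b]}$ by Lemma 5.1(e). ∎

The next lemma converts this into a bound whose constant does not depend on the degree of $\Theta_a$. Put

$$B_*=\frac{3m}\gamma(k+1)^2\Big(\frac{32}\gamma\Big)^{2k}.$$

**Lemma 5.3.** *Let $N=2aM$. If $q\ge4N+8k+\lceil\log_2(mK)\rceil$, then $\Theta_aS(t)\preceq B_*\Omega$ for $0\le t\le1$.*

*Proof:* Take $D=3N+4k+\lceil\log_2(mK)\rceil$, so that $N+D+4k\le q$. Let $0\le s\le\gamma/8$. By (9) and (10), $f_i(sx)\succeq\frac\gamma2(1-4^{-D}\Lambda_D)$. We now use (8), Lemma 5.1(b),(c) and Lemma 5.2:

$$\begin{aligned}
\Theta_aS(s)&\preceq\frac2\gamma\Theta_a+m\,4^{N-D}\Lambda_{N+D}S(s)\\
&\preceq\frac2\gamma\Theta_a+mK\,4^{N-D}\Lambda_{N+D+4k}\\
&\preceq\Big(\frac{2m}\gamma+m^2K\,2^{3N+4k-D}\Big)\Omega\ \preceq\ \frac{3m}\gamma\,\Omega .
\end{aligned}$$

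Apply Lemma 5.1(d) with $1-r^2=\gamma/8$, for which $(1+r)/(1-r)\le32/\gamma$. ∎

### 5.3 The recursion

**Lemma 5.4.** *If $\rho\le r\le1/2$, $0\le s\le1-r^2$ and $a\ge1$, then for every $i$*

$$f_i(sx)\succeq(\beta r)^2\big(1-e^{-aM\beta r}\Theta_a\big).$$

*Proof:* Put $\delta=(\beta r)^2$. By (2),

$$f_i(sx)\succeq\gamma(1-s)-s(h_i-1)\succeq2\delta-s(h_i-1).$$

By Lemma 5.1(a), it suffices to show that

$$s(y-1)\le\delta+\delta\big(e^{-M\sqrt\delta}\,T_M(2y-1)^2\big)^a\qquad(y\ge0).\tag{12}$$

This is clear if $y\le1+\delta$. Otherwise write $y=\cosh^2\xi$ and $\delta=\sinh^2\xi_0$ with $\xi>\xi_0>0$. Then $T_M(2y-1)=\cosh(2M\xi)$.

Since $\xi_0\ge\frac34\sqrt\delta$ and $M\sqrt\delta\ge1$, we have $\sinh^2(2M\xi_0)\ge e^{M\sqrt\delta}$. The function $\sinh(2M\xi)/\sinh\xi$ is increasing, so

$$1\le\frac{y-1}\delta\le\frac{\sinh^2(2M\xi)}{\sinh^2(2M\xi_0)}\le e^{-M\sqrt\delta}\,T_M(2y-1)^2 .$$

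Raising the right side to the power $a$ can only increase it. This proves (12). ∎

We now choose the scales. Let $J\ge1$ be the largest integer with $2^J\le\min\{k,1/(2\rho)\}$. Put

$$r_0=\rho,\qquad r_l=2^{l-J-1}\quad(1\le l\le J).$$

Then $r_J=1/2$ and $\max\{1/k,2\rho\}\le r_1\le2\max\{1/k,2\rho\}$. Define

$$B_J=B_*,\qquad B_{l-1}=\frac{2mA(r_l)}{(\beta r_l)^2}\quad(1\le l\le J),$$

$$a_l=\Big\lceil\frac{\log B_l}{M\beta r_l}\Big\rceil,\qquad b_l=a_0+\dots+a_l\quad(0\le l\le J).$$

With this choice, Lemma 5.4 gives

$$f_i(sx)\succeq(\beta r_l)^2\big(1-\Theta_{a_l}/B_l\big)\qquad(0\le s\le1-r_l^2).\tag{13}$$

**The degree.** Put $L_1=\log(2mk/\gamma)$ and $L_2=\log(1/(\gamma\rho))$. All implied constants below are absolute. Using $1/k\le r_{l+1}\le1/2$, we have

$$\log B_l\le5kr_{l+1}+O(L_1)\quad(l<J),\qquad\log B_J=O(kL_2+L_1),\qquad\log K=O(kL_2).$$

The scales satisfy

$$\sum_l\frac1{r_l}\le\frac2\rho,\qquad\frac{kr_1}{r_0}\le\frac2\rho+4k,\qquad\frac{kr_{l+1}}{r_l}=2k\quad(1\le l<J).$$

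Also $M\le2/(\beta\rho)$ and $J+1=O(\min\{L_1,L_2\})$. Therefore

$$Mb_J\le(J+1)M+\frac1\beta\sum_{l=0}^J\frac{\log B_l}{r_l}=O\Big(\frac1\beta\Big(\frac{L_1}\rho+kL_2\Big)\Big).$$

For a sufficiently large absolute constant $C_0$, Lemma 5.3 thus applies with $a=b_J$. In particular, $2b_lM\le q$ for every $l$.

**The induction.** We show by downward induction on $l$ that

$$\Theta_{b_l}S(t)\preceq B_l\,\Omega\qquad(0\le t\le1).\tag{14}$$

The case $l=J$ is Lemma 5.3. Assume (14) for some $l\ge1$, and let $0\le s\le1-r_l^2$. By (13), (8) and Lemma 5.1(b),(c),

$$\Theta_{b_{l-1}}S(s)\preceq\frac{\Theta_{b_{l-1}}}{(\beta r_l)^2}+\frac m{B_l}\Theta_{b_l}S(s)\preceq\Big(\frac m{(\beta r_l)^2}+m\Big)\Omega\preceq\frac{2m}{(\beta r_l)^2}\,\Omega .$$

Lemma 5.1(d) with $r=r_l$ now gives (14) for $l-1$.

Finally, take $s=1-\rho^2$. Using (13) and (14) with $l=0$, together with $\sigma_i\preceq\tau_i$, we obtain

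$$G(sx)\succeq\sum_{i=1}^m\sigma_i(sx)f_i(sx)\succeq-\frac{(\beta\rho)^2}{B_0}\Theta_{a_0}S(s)\succeq-\rho^2\Omega .$$

This proves Lemma 3.2. ∎

## 6 Concluding discussions

Under Assumption 2.1, all the constraint multipliers of Lasserre's relaxation can be replaced by one explicit penalty function, at the degree (3) and with relative error $\epsilon$. Example 3.3 shows that the assumption cannot simply be dropped. On the box, for $d\ge3$ and $d/2\le k\le\log n$, the degree is optimal up to a constant factor. In that range, multipliers in half of the variables are no better in the worst case than univariate ones.

These results compare the strength of two relaxations. They do not give a faster algorithm, because the free SOS term in (4) remains dense and has higher degree than at order $k$.

We have not shown that the terms $\log k$ and $k\log(2d/\epsilon)$, or the dependence on $\gamma$, are necessary. Our lower bound also leaves two cases open on the box: quadratic objectives, and objectives in which each variable occurs in a bounded number of terms. In either case, the factor $\log n$ might be avoidable.
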